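\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\Kb}{\bar{K}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}

\title{\bf Two nonzeros per column suffice:\\
Optimal kernel sketches without subspace embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketched kernel ridge regression restricts the $n$ coefficients of the
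estimate to the row space of a random $m\times n$ matrix. Yang, Pilanci
and Wainwright proved that it attains the minimax rate with
$m\asymp d_n$ Gaussian rows, or with $m\asymp d_n\log^4 n$ randomized
Hadamard rows, where $d_n$ is the statistical dimension. Their argument
needs a subspace embedding, which at dimension $O(d_n)$ excludes both
sketches of bounded column sparsity and Hadamard sketches. We dispense
with this requirement. For every regular kernel and any fixed confidence
level, $m=O(d_n)$ suffices for any sketch made of two independent blocks
whose columns are i.i.d.\ symmetric isotropic unit vectors. In
particular, two nonzero entries per column are enough, whereas one
nonzero entry forces $m\gtrsim d_n^2$. We also determine the dimension
needed by Hadamard sketches for each spectrum, in the worst case over
eigenvectors. Under polynomial eigenvalue decay it is $O(d_n)$, with no
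logarithmic factor.
\end{abstract}

\section{Introduction}

In non-parametric regression, one observes pairs $\{(x_i,y_i)\}_{i=1}^n$
satisfying
\begin{equation}\label{EqModel}
y_i=f^*(x_i)+\sigma w_i,\qquad i=1,\ldots,n,
\end{equation}
with independent standard Gaussian errors $w_i$, and seeks to recover the
function $f^*$. When $f^*$ lies in a reproducing kernel Hilbert space,
kernel ridge regression (KRR) attains the minimax rate for a broad range
of kernels. A direct implementation, however, takes time cubic in $n$.

Yang, Pilanci and Wainwright~\cite{YPW} proposed to confine the
coefficient vector of KRR to the row space of a random sketch
$S\in\R^{m\times n}$, drawn without looking at the data. Their main
theorem says that the minimax rate survives if $S$ is
\emph{$K$-satisfiable}: it must be nearly isometric on the leading $d_n$
eigenvectors of the kernel matrix $K$, and suitably bounded on the rest.
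Here $d_n$ is the statistical dimension. They verified this condition for
Gaussian sketches with $m\gtrsim d_n$, and for randomized orthogonal
system (ROS) sketches with $m\gtrsim d_n\log^4n$.

Later work has verified the same condition for cheaper
sketches~\cite{CNW,ChenYang,ElAhmad}. Cohen, Nelson and
Woodruff~\cite{CNW} derived it from moment bounds for subspace
embeddings, and lowered the ROS requirement to $m\gtrsim d_n\log d_n$.
Combined with Heidary's proof of the Nelson--Nguyen
conjecture~\cite{Heidary}, their reduction yields sketches with
$m\asymp d_n$ rows and $O(\log d_n)$ nonzeros per column. Little room is
left along this route. A Hadamard sketch needs order $d\log d$ rows to be
injective on some $d$-dimensional subspaces~\cite{Tropp}, and the
standard sparse sketches with $O(d)$ rows and bounded column sparsity do
not even keep the smallest singular value away from
zero~\cite{HRT,Beretta}. A separate line of work samples columns of $K$,
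typically with data-dependent
probabilities~\cite{Bach,AlaouiMahoney,Musco}; we return to it in
Section~\ref{SecCompare}.

Are these obstructions to embedding also obstructions to estimation? Our
main result shows that, for sparse sketches, they are not. Stack two
independent matrices, each having i.i.d.\ symmetric isotropic unit
vectors as columns. With no further assumption on the columns, and none
on the eigenvectors of $K$, a sketch dimension of order $d_n$ gives the
minimax rate. This covers a sketch with only two nonzeros per column, and
for it neither the sparsity nor the order of the dimension can be
reduced. Our second result identifies the part of the ROS overhead that
is real. We replace $d_n\log d_n$ by an explicit functional of the
spectrum, prove a matching lower bound, and find that the functional is
$O(d_n)$ for Sobolev-type kernels.

Section~\ref{SecBackground} defines the estimator and recalls the known
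guarantees. Section~\ref{SecMain} states our results and compares them
with earlier ones. The main arguments are in Section~\ref{SecProofs}, and
Section~\ref{SecDiscussion} discusses their limitations. The appendices
contain the lower bounds and two deferred proofs.

\section{Problem formulation and background}\label{SecBackground}

Throughout, the design points are fixed, the sketch is independent of the
noise, and error is measured by
$\|\fhat-f^*\|_n^2=n^{-1}\sum_i(\fhat(x_i)-f^*(x_i))^2$. The symbols
$c,c_0,c_1,c_u$ denote universal constants, and $c$ may vary between
occurrences. All projections are orthogonal. For $N\succeq0$ we write
$\|u\|_N^2=u^TNu$.

\subsection{Kernel ridge regression and its sketched form}

Let $\Hil$ be the Hilbert space with reproducing kernel $\mathcal K$, and
let $K_{ij}=\mathcal K(x_i,x_j)/n$. For $\lambda_n>0$, the sketched KRR
estimate of~\cite{YPW} is
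$\fhat=n^{-1/2}\sum_i(S^T\widehat\alpha)_i\,\mathcal K(\cdot,x_i)$, where
\begin{equation}\label{EqSketched}
\widehat\alpha\in\arg\min_{\alpha\in\R^m}
\Big\{\big\|n^{-1/2}y-KS^T\alpha\big\|_2^2
+2\lambda_n\|S^T\alpha\|_K^2\Big\}.
\end{equation}
It depends on $S$ only through its row space. We study two families of
sketches.

\paragraph{Stacked isotropic sketches:}
An \emph{isotropic block} is a $b\times n$ matrix whose columns are
independent copies of a random vector $\xi\in\R^b$ such that
\begin{equation}\label{EqIsotropic}
\|\xi\|_2=1,\qquad \xi\overset{d}{=}-\xi,\qquad \E[\xi\xi^T]=I_b/b .
\end{equation}
Stacking $s$ independent blocks, whose laws may differ, gives a sketch
with $m=sb$ rows. For example, $\xi$ may be uniform on the sphere, a
normalized sign vector, or a randomly signed element of any unit-norm
tight frame. When $\xi$ is uniform on $\{\pm e_1,\ldots,\pm e_b\}$, the
block is a \emph{CountSketch}, and the stack is the sparse sketch of Kane
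and Nelson~\cite{KaneNelson}. It has $s$ nonzeros per column, so that
$SK$ can be formed with $sn^2$ additions and subtractions.

\paragraph{ROS sketches:}
Let $H\in\R^{n\times n}$ be orthogonal with $|H_{ij}|\le\kappa/\sqrt n$,
and let $\varepsilon\in\{-1,1\}^n$ be uniform. A ROS sketch has rows
$\sqrt{n/m}\,e_{\iota_l}^TH\diag(\varepsilon)$, where
$\iota_1,\ldots,\iota_m$ are drawn uniformly without replacement from
$[n]=\{1,\ldots,n\}$. The Walsh--Hadamard matrix has $\kappa=1$.

\subsection{Kernel complexity measures and known guarantees}

Let $\muhat_1\ge\cdots\ge\muhat_n\ge0$ be the eigenvalues of $K\neq0$.
Fix a corresponding orthonormal eigenbasis, and let $P_k$ project onto
its first $k$ vectors, with $P_k=I$ for $k\ge n$. The \emph{critical
radius} $\delta_n$ is the positive solution of
$n^{-1}\sum_j\min\{\delta^2,\muhat_j\}=\delta^4/\sigma^2$. Put
\[
\nu_j=\frac{\muhat_j}{\delta_n^2},\qquad
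d_n=\#\{j:\nu_j>1\},\qquad
D_n=\sum_{j=1}^n\min\{1,\nu_j\}=\frac{n\delta_n^2}{\sigma^2}.
\]
The integer $d_n$ is the \emph{statistical dimension}, and we leave aside
the trivial case $d_n=0$. One always has $d_n\le D_n$. As in~\cite{YPW},
a kernel is \emph{regular} if $D_n\lesssim d_n$. For regular kernels, the
minimax risk over the unit ball of $\Hil$ is of order
$\delta_n^2$~\cite[Theorem 1]{YPW}. Our upper bounds are phrased in terms
of $D_n$, so that they do not need regularity.

Let $U_1$ hold the first $d_n$ eigenvectors. A sketch is $K$-satisfiable
if
\begin{equation}\label{EqSat}
\op{U_1^TS^TSU_1-I}\le1/2
\quad\text{and}\quad
\op{S(I-P_{d_n})K^{1/2}}\le c\,\delta_n .
\end{equation}
Theorem 2 of~\cite{YPW} states that under this condition, any
$\lambda_n\ge2\delta_n^2$ gives
\begin{equation}\label{EqTarget}
\|\fhat-f^*\|_n^2\le c_u\{\lambda_n+\delta_n^2\}
\end{equation}
with high probability over the noise. We shall prove~\eqref{EqTarget} in
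regimes where~\eqref{EqSat} fails.

\section{Main results and their consequences}\label{SecMain}

We first reduce the statistical question to the approximation of a single
vector. We then solve this approximation problem for each of the two
families.

\subsection{A general condition for sketched kernel optimality}

For $N\succeq0$, define the seminorm
$\dist_N(u)=\min_\alpha\|u-S^T\alpha\|_N$. It can only decrease when rows
are added to $S$. Let
\[
\Kb=K/\delta_n^2,\qquad M=\Kb^2+\Kb,\qquad
\theta^*=n^{-1/2}\big(f^*(x_1),\ldots,f^*(x_n)\big)^T .
\]
Suppose that $\|f^*\|_\Hil\le1$. Projecting $f^*$ onto the span of the
functions $\mathcal K(\cdot,x_i)$ shows that $\theta^*=\delta_n\Kb u^*$
for some $u^*$ with $\|u^*\|_{\Kb}\le1$. We set $\cA(S)=\dist_M^2(u^*)$.

\begin{proposition}[Reduction to one vector]\label{PropGeneral}
Fix a matrix $S$, a function with $\|f^*\|_\Hil\le1$, and
$\lambda_n\ge2\delta_n^2$. Then
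$\E_w\|\fhat-f^*\|_n^2\le4\lambda_n(1+\cA(S))+\delta_n^2$, and with
probability at least $1-e^{-D_n/2}$,
\[
\|\fhat-f^*\|_n^2\le8\lambda_n(1+\cA(S))+8\delta_n^2 .
\]
\end{proposition}

This is a version of the usual bias--variance
calculation~\cite{Bach,YPW}. Condition~\eqref{EqSat} controls $\cA(S)$
for all $f^*$ at once, including functions chosen after seeing $S$. In
model~\eqref{EqModel}, however, $f^*$ is fixed before the sketch is
drawn, and we exploit this fact. Since $\|P_{d_n}u^*\|_2\le1$ and
$\|(I-P_{d_n})u^*\|_M^2\le2$, we have
\begin{equation}\label{EqHead}
\sqrt{\cA(S)}\le\sqrt2+\dist_M(P_{d_n}u^*).
\end{equation}
It therefore suffices to approximate one fixed vector of length at most
one in the leading eigenspace.

\subsection{Guarantees for isotropic and sparse sketches}

\begin{theorem}[Two blocks suffice]\label{ThmMain}
Let $K$ be any kernel matrix, let $\|f^*\|_\Hil\le1$, and let
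$\lambda_n\ge2\delta_n^2$. For an integer $r\ge1$, let $S$ be a stack of
$2r$ independent isotropic blocks with $b$ rows each. Then
\[
\|\fhat-f^*\|_n^2\le56\,\{\lambda_n+\delta_n^2\}
\]
with probability at least $1-(cD_n/b)^r-e^{-D_n/2}$.
\end{theorem}

Take $r=1$, CountSketch blocks and $\lambda_n=2\delta_n^2$. For every
regular kernel, a sketch with \emph{two nonzeros per column and
$m=O(d_n)$ rows} then attains the minimax rate with probability at least
$0.99-e^{-D_n/2}$. The failure probability due to the sketch tends to
zero as soon as $m/d_n\to\infty$, however slowly. The next result, which
adapts the birthday argument known for subspace
embeddings~\cite{NelsonNguyen}, shows that both parameters are optimal.

\begin{proposition}[Optimality]\label{PropLower}
Let $d\ge3$, $n\ge d^2$ and $n>\sigma^2d$. Let $S\in\R^{m\times n}$ have
any fixed distribution such that either $m<d$, or $m\le d(d-1)/4$ and
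every column has at most one nonzero entry. Then there are a kernel
matrix with $d_n=D_n=d$ and a function with $\|f^*\|_\Hil\le1$ such that,
with probability at least $1/2$, every choice of $\lambda_n$ gives
\[
\|\fhat-f^*\|_n^2\ge\frac1{16d}=\frac{n}{16\sigma^2d^2}\,\delta_n^2 .
\]
\end{proposition}

Minimax risk is an expectation, so it is natural to ask for a bound that
also averages over the sketch. We say that $K$ has \emph{polynomial
decay} with parameters $p>1$ and $\gamma\ge1$ if
\begin{equation}\label{EqPoly}
D_n\le\gamma d_n\quad\text{and}\quad
\gamma^{-1}(d_n/j)^p\le\nu_j\le\gamma(d_n/j)^p\quad\text{for }j\le d_n .
\end{equation}
This holds when $\muhat_j\asymp j^{-p}$ and $d_n<n$.

\begin{corollary}[Expected risk]\label{CorMean}
Under condition~\eqref{EqPoly}, let $S$ be a stack of
$2\lfloor p\rfloor+2$ independent isotropic blocks with $b\ge c_0d_n$
rows each. Then for $\lambda_n\ge2\delta_n^2$,
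\[
\sup_{\|f^*\|_\Hil\le1}\E_{S,w}\|\fhat-f^*\|_n^2
\le C(p,\gamma)\{\lambda_n+\delta_n^2\}.
\]
\end{corollary}

The linear dependence on $p$ is necessary: when $b\asymp d_n$, an
expected risk of order $\delta_n^2$ can require at least $p$ CountSketch
blocks (Appendix~\ref{AppLower}).

\paragraph{Proof intuition:}
Write $Z_i=I-S_i^TS_i$ for two blocks $S_1,S_2$, and let $P=P_{d_n}$.
Approximating $u$ by $S_1^TS_1u$ leaves the residual $Z_1u$. We correct
its leading part $PZ_1u$ using the second block, then return to the first
block, and so on. Formally, these corrections sum to an expression in
$(I-PZ_2PZ_1)^{-1}u$. For sparse blocks, the norm of $PZ_2PZ_1$ need not
be bounded. We show that nonetheless $\det(I-PZ_2PZ_1)$ is close to one,
and then use Cramer's rule. Controlling a random matrix through second
moments of the coefficients of $\det(I-zA)$ is an idea of Bordenave,
Chafa\"i and Garc\'ia-Zelada~\cite{BCG}; see also~\cite{Coste,MR}. The
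estimate that makes it work here is Lemma~\ref{LemMinors}, which bounds
the minors of an isotropic block on arbitrary subspaces.

\subsection{The sketch dimension of randomized orthogonal systems}

For ROS sketches the answer depends on the shape of the spectrum, through
\[
\Gamma_n=\max_{1\le k\le d_n}k\log\min\{k,\nu_k\}\;\le\;d_n\log d_n .
\]

\begin{theorem}[ROS sketches]\label{ThmROS}
\mbox{}
\begin{itemize}
\item[(a)] Let $K$ be any kernel matrix, and let $\|f^*\|_\Hil\le1$,
$\lambda_n\ge2\delta_n^2$ and $t\ge1$. For a ROS sketch with
\[
m\ge c\,\kappa^2\{\Gamma_n+tD_n+t^2\},
\]
the bound~\eqref{EqTarget} holds with probability at least
$1-9e^{-t}-e^{-D_n/2}$.
\item[(b)] Let $H$ be the Walsh--Hadamard matrix, let
$K=\diag(\muhat_1,\ldots,\muhat_n)$ have any spectrum, and let
$d_n\le m\le n/4$ and $\gamma\ge1$. Suppose that for each $f^*$ in the
unit ball, some $\lambda_n$ gives $\|\fhat-f^*\|_n^2\le\gamma\delta_n^2$
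with probability at least $1/2$. Then
$m\ge\Gamma_n/(6+2\log(16\gamma))$.
\end{itemize}
\end{theorem}

Thus, at a fixed confidence level and within the range $d_n\le m\le n/4$,
the dimension needed to handle all regular kernel matrices with a given
spectrum is of order $d_n+\Gamma_n$. Two cases illustrate the theorems.
\begin{itemize}
\item Under polynomial decay, $\Gamma_n\le(\log\gamma+p/e)\,d_n$. For the
Sobolev kernel $\min\{x,x'\}$ with $x_i=i/n$ and $\sigma=1$, we have
$p=2$ and $d_n\asymp n^{1/3}$. Both the ROS sketch and the sketch with
two nonzeros per column attain the rate $n^{-2/3}$ with
$m\asymp n^{1/3}$. This is the order used in the ROS simulations
of~\cite{YPW}, which their theory did not cover.
\item If $K$ has rank $d\ge2$ and $\nu_d\ge d$, then $\Gamma_n=d\log d$.
A Hadamard sketch may need this many rows, while two CountSketch blocks
need only $O(d)$.
\end{itemize}

\subsection{Comparison with embedding-based approaches}\label{SecCompare}

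The table lists sufficient conditions for regular kernels at a fixed
confidence level, up to constants. The middle column gives the best
earlier guarantees that we know.
\begin{center}
\begin{tabular}{lll}
\hline
Sketch & Via condition~\eqref{EqSat} & This paper\\
\hline
Sparse, $m\asymp d_n$ & $\log d_n$ nonzeros per column~\cite{CNW,Heidary}
 & $2$ nonzeros per column\\
ROS & $m\asymp d_n\log d_n$~\cite{CNW} & $m\asymp d_n+\Gamma_n$\\
ROS, polynomial decay & $m\asymp d_n\log d_n$~\cite{CNW} & $m\asymp d_n$\\
\hline
\end{tabular}
\end{center}
For failure probability $e^{-t}$, the ROS analysis of~\cite{CNW} calls
for $m\gtrsim(d_n+t)(t+\log d_n)$, and Theorem~\ref{ThmROS}(a) never asks
for more.

Cama\~no et al.~\cite{CEMT} showed that a lower bound on the smallest
singular value of $SU_1$ can replace an embedding in several problems.
This relaxation cannot yield Theorem~\ref{ThmMain}. For stacked
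CountSketch blocks with $m\asymp d$, it fails at bounded
sparsity~\cite{HRT}, and Beretta et al.~\cite{Beretta} place its
threshold at $\sqrt{\log d}$ nonzeros per column, up to $\log\log d$
factors. Two nonzeros per column do appear in the work of Cheung, Kwok
and Lau~\cite{CKL}, who use random weights from a large field to preserve
rank. That algebraic property gives no control of norms.

Composing a fast sketch with a Gaussian one also gives $O(d_n)$
rows~\cite{CNW}, though the resulting matrix is dense. Data-dependent
Nystr\"om methods~\cite{AlaouiMahoney,Musco} can avoid reading most of
$K$. Our results concern which data-independent sketches are
statistically optimal; we claim no improvement on the running time of
those methods.

\section{Proofs}\label{SecProofs}

For a matrix $A$ and index lists $I,J$ of equal length, $A[I,J]$ denotes
the corresponding \emph{minor}; the empty minor equals one. For a random
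vector $F$, we write $\|F\|_{L^q}=(\E\|F\|_2^q)^{1/q}$. We also use the
following fact. For any $N\succeq0$ and integer $k\ge1$, there are
projections $Q_h$ of rank at most $k$ and weights $a_h\ge0$ with
\begin{equation}\label{EqBlocks}
N\preceq\sum_ha_hQ_h,\qquad \sum_ha_h\le\op N+\tr(N)/k .
\end{equation}
To see this, split the decreasingly ordered eigenvalues into consecutive
groups of size $k$, and let $a_h$ be the largest in group $h$. Each $a_h$
after the first is at most the average of the preceding group.

\subsection{Proof of Proposition~\ref{PropGeneral}}

Let $\Pi$ project onto the range of $K^{1/2}S^T$, and put
$\widetilde K=K^{1/2}\Pi K^{1/2}\preceq K$. Problem~\eqref{EqSketched} is
ridge regression with design $K^{1/2}\Pi$. Its fitted vector is therefore
$KS^T\widehat\alpha=\Psi y/\sqrt n$, where
$\Psi=\widetilde K(\widetilde K+2\lambda_nI)^{-1}$, and
\[
\|\fhat-f^*\|_n=\big\|(\Psi-I)\theta^*+\sigma n^{-1/2}\Psi w\big\|_2 .
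\]
The squared bias is at most the minimum of the objective
in~\eqref{EqSketched} with $\theta^*$ in place of $y/\sqrt n$. Choose
$\alpha$ such that $z=u^*-\delta_nS^T\alpha$ has $\|z\|_M^2=\cA(S)$. Then
\[
\|(\Psi-I)\theta^*\|_2^2
\le\delta_n^2\|\Kb z\|_2^2+2\lambda_n\|u^*-z\|_{\Kb}^2
\le4\lambda_n(1+\cA(S)).
\]
The $j$th eigenvalue of $\Psi$ is at most $\min\{1,\nu_j\}$, so
$\E\|\Psi w\|_2^2\le D_n$. Since $w\mapsto\|\Psi w\|_2$ is $1$-Lipschitz,
Gaussian concentration gives
$\PP[\|\Psi w\|_2>2\sqrt{D_n}]\le e^{-D_n/2}$. Both claims follow from
$\sigma^2D_n/n=\delta_n^2$.

\subsection{Proof of Theorem~\ref{ThmMain}}

The theorem rests on the following statement, which does not involve the
kernel.

\begin{lemma}[Approximation by two blocks]\label{LemTwo}
Let $S$ be a stack of two independent isotropic blocks with $b\ge c_0k$
rows each, and let $P$ be a projection of rank $d$, where $1\le d\le k$.
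There is an event $\cG$ with $\PP[\cG^c]\le c(k/b)^2$ such that, for
every fixed $u$ in the range of $P$ and every fixed $N\succeq0$,
\[
\E\big[\mathbf 1_\cG\dist_N^2(u)\big]
\le\frac cb\big\{k\op{N'}+\tr N'\big\}\|u\|_2^2,
\qquad N'=(I-P)N(I-P).
\]
\end{lemma}

Apply the lemma with $P=P_{d_n}$, $k=\lceil D_n\rceil\le2D_n$, $N=M$ and
$u=P_{d_n}u^*$. We may assume $b\ge c_0k$, since otherwise the theorem is
vacuous for $c\ge2c_0$. We have $\op{N'}\le2$ and $\tr N'\le2D_n$. By
Markov's inequality, a single pair of blocks achieves $\dist_M(u)\le1$
with probability at least $1-cD_n/b$. The $r$ pairs are independent, and
it is enough for one of them to succeed. In that case~\eqref{EqHead}
gives $\cA(S)\le6$, and Proposition~\ref{PropGeneral} completes the
proof.

\subsubsection{Proof of Lemma~\ref{LemTwo}}

We need the following estimate, proved in Section~\ref{SecMinors}.

\begin{lemma}[Second moments of minors]\label{LemMinors}
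Let $S_0$ be an isotropic block with $b\ge c_1k$ rows, and let
$Z=I-S_0^TS_0$. Let $L,R$ be fixed matrices with $n$ rows such that
$\op L\le1$, $\fro{LL^T}^2\le k$ and $\fro{RR^T}^2\le k$. For
$1\le j\le2k$, let $a$ be the vector of all $j\times j$ minors of
$L^TZR$. Then
\[
\fro{\E[aa^T]}^2\le(c_1k/b)^{\max\{j,2\}} .
\]
\end{lemma}

\paragraph{The approximating vector:}
Assume $\|u\|_2=1$. Write $P=UU^T$ with $U^TU=I_d$, and set
\[
Z_i=I-S_i^TS_i,\qquad A_i=U^TZ_iU,\qquad
\Delta=\det(I_d-A_2A_1)=\det(I_n-PZ_2PZ_1).
\]
Let $\cG=\{\Delta\ge1/2\}$. On this event, define
$g=(I-PZ_2PZ_1)^{-1}u$. Since $u=g-PZ_2PZ_1g$,
\[
u-S_1^TS_1g-S_2^TS_2PZ_1g=(I-P)(Z_1g+Z_2PZ_1g).
\]
Thus $\dist_N(u)\le\|Z_1g+Z_2PZ_1g\|_{N'}$. By~\eqref{EqBlocks}, it
suffices to bound $\PP[\cG^c]$ and to show that
\begin{equation}\label{EqLeak}
\E\big[\mathbf 1_\cG\|W^TZ_1g\|_2^2\big]
+\E\big[\mathbf 1_\cG\|W^TZ_2PZ_1g\|_2^2\big]\le ck/b
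\end{equation}
whenever $W$ has at most $k$ columns $z_l$, and these are orthonormal.

\paragraph{Expansion in minors:}
Put $\tilde u=k^{1/4}u$ and $Y_i=[U,W]^TZ_i[U,\tilde u]$. We label the
rows and columns coming from $U$ by $[d]$, the row coming from $z_l$ by a
new symbol $l$, and the last column by $*$. Below, $I$ and $J$ range over
subsets of $[d]$. The Cauchy--Binet formula gives
$\det(I-BA)=\sum_j(-1)^j\sum_{|I|=|J|=j}B[I,J]A[J,I]$ for any conforming
matrices. Hence
\begin{equation}\label{EqExpZero}
\Delta-1=\sum_{j\ge1}(-1)^j\sum_{|I|=|J|=j}Y_2[I,J]\,Y_1[J,I].
\end{equation}
On $\cG$, the matrix determinant lemma and the identity
$\det(I-BA)=\det(I-AB)$ give, for every real $\zeta$,
\begin{align*}
\Delta\,(1-\zeta k^{1/4}z_l^TZ_1g)
&=\det\big(I-(PZ_2P+\zeta\tilde uz_l^T)Z_1\big)\\
&=\det\big(I-\diag(A_2,\zeta)\,[U,z_l]^TZ_1[U,\tilde u]\big),\\
\Delta\,(1-\zeta k^{1/4}z_l^TZ_2PZ_1g)
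&=\det\big(I-(P+\zeta\tilde uz_l^T)Z_2PZ_1\big)\\
&=\det\big(I-([U,z_l]^TZ_2U)(U^TZ_1[U,\zeta\tilde u])\big).
\end{align*}
Comparing the coefficients of $\zeta$, we obtain
\begin{align}
k^{1/4}\Delta\,z_l^TZ_1g
&=\sum_{j\ge1}(-1)^{j-1}\sum_{|I|=|J|=j-1}
Y_2[I,J]\,Y_1[J\cup l,I\cup *],\label{EqExpOne}\\
k^{1/4}\Delta\,z_l^TZ_2PZ_1g
&=\sum_{j\ge1}(-1)^{j-1}\sum_{|I|=j-1,\,|J|=j}
Y_2[I\cup l,J]\,Y_1[J,I\cup *].\label{EqExpTwo}
\end{align}
Only terms with $j\le d+1\le2k$ occur.

\paragraph{Second moments:}
Let $\Sigma_{i,j}$ be the second moment matrix of the $j\times j$ minors
of $Y_i$, so that $\Sigma_{i,0}=1$. The matrices $L=[U,W]/\sqrt2$ and
$R=[U,\tilde u]/\sqrt2$ satisfy the hypotheses of Lemma~\ref{LemMinors},
because $LL^T=(P+WW^T)/2$ and $RR^T=(P+\sqrt k\,uu^T)/2$. Since
$Y_i=2L^TZ_iR$, it follows that
\[
\fro{\Sigma_{i,j}}\le\epsilon^{\max\{j,2\}/2}\quad(1\le j\le 2k),
\qquad\text{where }\epsilon=16c_1k/b .
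\]
We take $c_0=64c_1$, so that $\epsilon\le1/4$. For independent random
vectors $a,a'$,
\begin{equation}\label{EqIndep}
\E\langle a,a'\rangle^2=\tr\big(\E[aa^T]\,\E[a'a'^T]\big)
\le\fro{\E[aa^T]}\,\fro{\E[a'a'^T]} .
\end{equation}
Each inner sum in~\eqref{EqExpZero}--\eqref{EqExpTwo} is an inner product
of this kind, and the relevant second moment matrices are principal
submatrices of the $\Sigma_{i,j}$. From~\eqref{EqExpZero}, we get
$\|\Delta-1\|_{L^2}\le\sum_{j\ge1}\epsilon^{\max\{j,2\}/2}\le3\epsilon$.
Hence $\PP[\cG^c]\le36\epsilon^2$.

In~\eqref{EqExpOne} and~\eqref{EqExpTwo}, the minors that contain row $l$
have order $j$, and different values of $l$ use disjoint families of
them. The Frobenius norms of the corresponding principal submatrices
therefore sum to at most $\sqrt k\,\epsilon^{\max\{j,2\}/2}$, by the
Cauchy--Schwarz inequality. The other factor in~\eqref{EqIndep} is at
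most one. So in either expansion, the second moments of the $j$th term
sum over $l$ to at most $\sqrt k\,\epsilon^{\max\{j,2\}/2}$. Minkowski's
inequality now yields
\[
\sqrt k\;\E\big[\mathbf 1_\cG\,\Delta^2\|W^TZ_1g\|_2^2\big]
\le\sqrt k\Big(\sum_{j\ge1}\epsilon^{\max\{j,2\}/4}\Big)^2
\le25\sqrt k\,\epsilon,
\]
and likewise for $Z_2PZ_1g$. As $\Delta\ge1/2$ on $\cG$, this
proves~\eqref{EqLeak}.

\subsubsection{Proof of Lemma~\ref{LemMinors}}\label{SecMinors}

For lists $I_1,\ldots,I_4$, each consisting of $j$ distinct elements of
$[n]$, define
\[
\phi(I_1,\ldots,I_4)=\E\big[Z[I_1,I_2]\,Z[I_3,I_4]\big].
\]
Changing the sign of column $i$ of $S_0$ changes the sign of row $i$ and
column $i$ of $Z$. By symmetry, $\phi$ vanishes unless every index lies
in an even number of the lists. The remaining coefficients are controlled
by the next lemma, proved in Section~\ref{SecCoeff}.

\begin{lemma}\label{LemCoeff}
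Suppose that every index lies in an even number of the lists, and that
their union has $v\le b/4$ elements. Then
$|\phi(I_1,\ldots,I_4)|\le32^j(4v/b)^{v/2}$.
\end{lemma}

Here $j\le v\le2j\le4k$, so the lemma applies when $c_1\ge16$. If $v=1$
then $\phi=0$, because $Z$ has zero diagonal.

Set $B_1=B_3=L$ and $B_2=B_4=R$. For a list $I$, let
$\omega_h(I)=\bigwedge_{i\in I}B_h^Te_i$, so that
$\langle\omega_h(I),\omega_h(I')\rangle=(B_hB_h^T)[I,I']$. By the
Cauchy--Binet formula, the entries of $\E[aa^T]$ are the coordinates of
the tensor
\begin{equation}\label{EqTensor}
\sum_{I_1,\ldots,I_4}\phi(I_1,\ldots,I_4)\;
\omega_1(I_1)\otimes\omega_2(I_2)\otimes\omega_3(I_3)\otimes\omega_4(I_4).
\end{equation}
The sum runs over $j$-element sets. A summand does not depend on how each
set is listed, since the minor and the wedge product change sign
together.

\paragraph{Grouping by pattern:}
Call a nonempty subset $\pi\subseteq\{1,2,3,4\}$ of even size a
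\emph{pattern}. There are seven patterns, and we fix an order on them.
Let $V_\pi$ be the set of indices that belong to $I_h$ exactly when
$h\in\pi$. List $I_h$ by concatenating the sets $V_\pi$ with $\pi\ni h$,
each in increasing order. The columns of $S_0$ are exchangeable, so with
this convention $\phi$ depends only on the vector $\mathbf v$ of sizes
$v_\pi=|V_\pi|$. Thus~\eqref{EqTensor} equals
$\sum_{\mathbf v}\phi_{\mathbf v}T_{\mathbf v}$, where
\[
T_{\mathbf v}=\sum_{\substack{(V_\pi)\text{ disjoint}\\|V_\pi|=v_\pi}}\;
\bigotimes_{h=1}^4\;\bigwedge_{\pi\ni h}\omega_h(V_\pi).
\]

\paragraph{Removing disjointness:}
We use the standard device of a random coloring. Assign to each $i\in[n]$
an independent uniform pattern $\chi(i)$. The probability that
$V_\pi\subseteq\chi^{-1}(\pi)$ for all $\pi$ is $7^{-v}$ if the sets are
disjoint, and zero otherwise. Consequently
\[
T_{\mathbf v}=7^v\,\E_\chi\,\mathcal W\Big(\bigotimes_\pi F_\pi\Big),
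\qquad
F_\pi=\sum_{\substack{V\subseteq\chi^{-1}(\pi)\\|V|=v_\pi}}\;
\bigotimes_{h\in\pi}\omega_h(V),
\]
where the linear map $\mathcal W$ takes, for each $h$, the wedge product
of the four factors labeled $h$. One such product sends each standard
basis tensor to zero or to a signed basis element, and each basis element
has at most $4^j$ preimages. Its operator norm is thus at most $2^j$, and
$\op{\mathcal W}\le16^j$.

For any $G\succeq0$, the sum $\sum_{|V|=|V'|=q}G[V,V']^2$ is the $q$th
elementary symmetric function of the squared eigenvalues of $G$. It is
therefore at most $\fro G^{2q}/q!$. It follows that
\[
\|F_\pi\|_2^2=\sum_{V,V'}\;\prod_{h\in\pi}(B_hB_h^T)[V,V']
\le\frac{k^{v_\pi}}{v_\pi!}.
\]
When $|\pi|=2$, we use the Cauchy--Schwarz inequality here. When
$|\pi|=4$, we first bound the two minors of $LL^T$ by one, which is
allowed because $\op L\le1$.

Since $\prod_\pi(1/v_\pi!)\le7^v/v!\le(7e/v)^v$, we conclude that
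$\|T_{\mathbf v}\|_2\le7^v16^j(7ek/v)^{v/2}$. The powers of $v$ cancel
against those in Lemma~\ref{LemCoeff}. There are at most $7^v$ vectors
$\mathbf v$ with sum $v$, and $j\le v$, so
\[
\fro{\E[aa^T]}\le\sum_{v\ge\max\{j,2\}}(ck/b)^{v/2}
\le2\,(ck/b)^{\max\{j,2\}/2}
\]
provided $b\ge4ck$. The lemma follows with $c_1=\max\{16,4c\}$.

\subsubsection{Proof of Lemma~\ref{LemCoeff}}\label{SecCoeff}

Let $\xi_i$ be the columns of $S_0$. Let $I_0$ be the intersection of the
four lists, and $q=|I_0|$. Counting memberships gives $v=2j-q$. For
$i\notin I_0$, the product of the two minors is a polynomial of degree at
most two in $\xi_i$, so its expectation involves only the first two
moments of $\xi_i$. We may therefore replace these columns by independent
uniform elements of $\{\pm b^{-1/2}\}^b$ without changing $\phi$. After
this replacement, by the Cauchy--Schwarz inequality, it suffices to prove
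\begin{equation}\label{EqOneMinor}
\E\,Z[I,J]^2\le32^j\vartheta^{v/2},\qquad\vartheta=4v/b\le1,
\end{equation}
for $(I,J)=(I_1,I_2)$ and $(I,J)=(I_3,I_4)$.

Restrict $Z$ to the $v$ indices involved, and order them with $I_0$
first. For $i\in I_0$, let $\rho_i$ be the length of the projection of
$\xi_i$ onto the span of its predecessors. The Gram--Schmidt process
writes the Gram matrix of $(\xi_i)_{i\in I_0}$ as $T^TT$, where $T$ is
upper triangular, has unit columns, and has $T_{ii}=(1-\rho_i^2)^{1/2}$.
Put $X=T-I_q$. Then $T^TT-I_q=X+X^TT$, and column $i$ of $X$ has squared
length $2-2T_{ii}\le2\rho_i^2$. Pad $T$ and $X$ with zeros to size
$v\times v$. Let $Y_{li}=\langle\xi_l,\xi_i\rangle$ if $l<i$ and
$i\notin I_0$, and $Y_{li}=0$ otherwise. We have
\[
-Z=F+G,\qquad F=X+Y,\qquad G=X^TT+Y^T .
\]
Let $\eta_i$ be the length of column $i$ of $F$; it is a function of
$\xi_i$ and its predecessors. Conditionally on the predecessors,
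\begin{equation}\label{EqEta}
\E\,\eta_i^2\le\vartheta\ \text{ for all }i,\qquad
\E\,\eta_i^4\le\vartheta\ \text{ for }i\in I_0,\qquad
\E\,\eta_i^4\le\vartheta^2\ \text{ for }i\notin I_0 .
\end{equation}
For $i\in I_0$, this follows from $\rho_i\le1$ and $\E\rho_i^2\le v/b$.
For $i\notin I_0$, it follows from $\E\langle x,\xi_i\rangle^2=1/b$ and
$\E\langle x,\xi_i\rangle^4\le3/b^2$ for unit vectors $x$.

The expansion of the determinant of a sum gives
\[
|Z[I,J]|\le\sum_{\substack{I'\subseteq I,\ J'\subseteq J\\|I'|+|J'|=j}}
\big|F[I\setminus I',J']\big|\;\big|G[I',J\setminus J']\big|,
\]
with at most $4^j$ terms. By Hadamard's inequality, the first factor is
at most $\prod_{i\in J'}\eta_i$. The entry $G_{il}$ is the inner product
of $(Xe_i,Ye_i)$, which has length $\eta_i$, with $(Te_l,e_l)$, which has
length at most $\sqrt2$. Hence the second factor is at most
$2^{j/2}\prod_{i\in I'}\eta_i$.

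The columns of $F$ indexed by $I_0$ are supported on $I_0$. The first
factor therefore vanishes unless $|J'\cap I_0|\le q-|I'\cap I_0|$, and
this inequality implies $|I'\cap J'\cap I_0|\le q/2$. For such a term, we
apply~\eqref{EqEta} from the last index to the first, and find
\[
\E\Big[\prod_{i\in I'}\eta_i^2\prod_{i\in J'}\eta_i^2\Big]
\le\vartheta^{\,j-|I'\cap J'\cap I_0|}\le\vartheta^{\,j-q/2}
=\vartheta^{v/2}.
\]
Minkowski's inequality now gives~\eqref{EqOneMinor}.

\subsection{Proof of Theorem~\ref{ThmROS}(a)}

We again correct residuals repeatedly, this time on a shrinking sequence
of eigenspaces. The scheme is related to Krieg's multilevel Monte Carlo
method~\cite{Krieg}, which draws fresh samples at each level. Here all
levels share the same rows.

An i.i.d.\ uniform sample of size $m$ can be completed to a uniform
$m$-subset of $[n]$. In bounding $\dist_M$, we may thus take the indices
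$\iota_l$ to be independent. Let $Z=I-S^TS$. Let $\cF_q$ consist of the
random vectors and tensors whose coordinates are sums of terms of the
following form: a product of at most $2q$ signs $\varepsilon_i$, times a
function of at most $q$ of the indices $\iota_l$. Multiplication by $Z$
maps $\cF_{q-1}$ into $\cF_q$. The next lemma is proved in
Appendix~\ref{AppDegree}.

\begin{lemma}[Contraction at low degree]\label{LemDegree}
Let $a=m/(1200\kappa^2)$. Let $i,\tau,k$ be positive integers such that
$q=i\tau$ satisfies $qk\le a$ and $q^2\le a$. For any projections $P,Q$
of rank at most $k$ and any $\R^n$-valued $F\in\cF_{i-1}$,
\[
\|QZPF\|_{L^{2\tau}}\le e^{-1}\|F\|_{L^{2\tau}} .
\]
\end{lemma}

We may assume that $t$ is an integer and that
$a\ge C(\Gamma_n+tD_n+t^2)$, where $C>60$ is a large universal constant.
Define
\[
j_*=4t+\lceil4\log a\rceil,\qquad
k_j=\lfloor a/(t+j)\rfloor\quad(1\le j\le j_*+1).
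\]
For $C$ large enough, we have $(t+j_*+1)^2\le a$, $k_1\ge d_n$ and
$D_n/k_j\le j$. Set
\[
u_1=P_{d_n}u^*,\qquad u_{j+1}=P_{k_{j+1}}Zu_j,\qquad
N_j=M(I-P_{k_{j+1}}).
\]
Then $u_j\in\cF_{j-1}$ and $u_j=P_{k_j}u_j$. Since
$u_j-S^TSu_j=u_{j+1}+(I-P_{k_{j+1}})Zu_j$,
\begin{equation}\label{EqTelescope}
\dist_M(u_1)\le\sum_{j=1}^{j_*}\|Zu_j\|_{N_j}+\dist_M(u_{j_*+1}).
\end{equation}

\paragraph{The weights:}
Fix $j\le j_*$ and put $k=k_{j+1}+1$. We claim that $\nu_i\le e^{j/8}$
for all $i\ge k$. This is clear if $k>d_n$. Otherwise
$t+j+1>a/k\ge Ct$, so that $t\le j/8$ and $k>a/(3j)$. The definition of
$j_*$ then gives $j\le10\log a$. As $k\ge\sqrt a$, we obtain
\[
\log\min\{k,\nu_k\}\le\Gamma_n/k\le3j/C<j/20\le\log k .
\]
The minimum is therefore $\nu_k$, and the claim follows. For $i\ge k$ we
deduce that $\nu_i^2+\nu_i\le2e^{j/4}\min\{1,\nu_i\}$, whence
\begin{equation}\label{EqWeights}
\op{N_j}+\tr(N_j)/k_j\le4je^{j/4}.
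\end{equation}

\paragraph{The sum in~\eqref{EqTelescope}:}
Fix $j\le j_*$ and let $\tau=\lceil t/j\rceil$. For $i\le j$ we have
$i\tau\le t+i$, so Lemma~\ref{LemDegree} applies at step $i$ with
$k=k_i$. Hence $\|QZu_j\|_{L^{2\tau}}\le e^{-j}$ for every projection $Q$
of rank at most $k_j$. By~\eqref{EqBlocks},~\eqref{EqWeights} and
Minkowski's inequality,
$\|N_j^{1/2}Zu_j\|_{L^{2\tau}}\le2\sqrt j\,e^{-7j/8}$. Since
$j\tau\ge\max\{t,j\}$, Markov's inequality gives
\[
\PP\big[\|Zu_j\|_{N_j}>2\sqrt j\,e^{-j/8}\big]
\le e^{-3j\tau/2}\le e^{-t-j/2}.
\]
Outside an event of probability $2e^{-t}$, the sum is thus bounded by a
universal constant.

\paragraph{The last term in~\eqref{EqTelescope}:}
Let $P=P_{k_{j_*+1}}$, which has rank at most $a$. Apply
Lemma~\ref{LemDegree} repeatedly, with $\tau=1$ and $k=k_{j_*}$, to each
vector in an orthonormal basis of its range. This gives
\[
\E\fro{(PZP)^{j_*}}^2\le ae^{-2j_*},\qquad
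\E\fro{N_{j_*}^{1/2}ZP}^2\le4aj_*e^{j_*/4},
\]
where the second bound also uses~\eqref{EqBlocks} and~\eqref{EqWeights}.
Since $PZP$ is symmetric, the first bound shows that
$\op{PZP}\le e^{-1/2}$ except with probability $ae^{-j_*}\le e^{-t}$. In
that case, $g=(I-PZP)^{-1}u_{j_*+1}$ satisfies $g=Pg$,
$\|g\|_2\le3\|u_{j_*+1}\|_2$ and $u_{j_*+1}-S^TSg=(I-P)Zg$. Therefore
\[
\dist_M(u_{j_*+1})\le3\,\fro{N_{j_*}^{1/2}ZP}\,\|u_{j_*+1}\|_2 .
\]
We have $\|u_{j_*+1}\|_{L^2}\le e^{-j_*}$, so the right side has
expectation at most $6\sqrt{aj_*}\,e^{-7j_*/8}\le6e^{-t}$. It exceeds one
with probability at most $6e^{-t}$.

Altogether, $\dist_M(u_1)\le c$ with probability at least $1-9e^{-t}$.
Inequality~\eqref{EqHead} and Proposition~\ref{PropGeneral} complete the
proof.

\section{Discussion}\label{SecDiscussion}

A sketch can give the minimax rate for kernel regression without
embedding the leading eigenspace. For sketches with i.i.d.\ symmetric
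unit columns, isotropy and two independent blocks are enough, and this
brings the column sparsity down to its smallest possible value. For
Hadamard sketches, the worst-case overhead is $\Gamma_n$, which is
harmless under polynomial decay.

The results have some limitations. The constants in our conditions on $m$
are large, and we have not tried to optimize them. With a bounded number
of sparse blocks, the failure probability is only polynomially small;
Appendix~\ref{AppLower} shows that it cannot decay exponentially as it
does for Gaussian sketches. Finally, the lower bounds use diagonal kernel
matrices. They apply to guarantees that hold for all eigenvectors, like
those of~\cite{YPW}, and kernels with delocalized eigenvectors may permit
cheaper sketches.

\appendix

\section{Lower bounds}\label{AppLower}

Every positive semidefinite matrix $K$ is the kernel matrix of a kernel
on $n$ points. Every $\theta^*$ in its range with
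$\|\theta^*\|_{K^+}\le1$ comes from a function in the unit ball, where
$K^+$ is the pseudoinverse. If $z\ne0$ lies in the range of $K$ and
$Sz=0$, then $K^+z$ is orthogonal to every fitted vector $KS^T\alpha$.
Whatever the noise and $\lambda_n$, we then have
\begin{equation}\label{EqNull}
\|\fhat-f^*\|_n^2\ge\langle K^+z,\theta^*\rangle^2/\|K^+z\|_2^2 .
\end{equation}
For example, a stack of $s$ CountSketch blocks annihilates $e_1+e_2$ with
probability $(2b)^{-s}$. If $K=\diag(\muhat_1,\ldots,\muhat_n)$ and
$\theta^*=\muhat_2^{1/2}e_2$, the error on this event is at least
$\muhat_2/2$. Under~\eqref{EqPoly} with $b\asymp d_n\to\infty$, an
expected error of order $\delta_n^2$ therefore requires $s\ge p$.

\subsection{Proof of Proposition~\ref{PropLower}}

Let $V$ be a uniform $d$-subset of $[n]$, let $K$ be the projection onto
the coordinates in $V$, and let $\theta^*$ be a uniform unit vector in
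its range. Then $\delta_n^2=\sigma^2d/n<1$ and $d_n=D_n=d$. Condition on
$S$.

If $m<d$, the columns of $S$ indexed by $V$ are linearly dependent. In
the other case, assign each column to a row containing its support. Two
columns assigned to the same row are dependent. By Maclaurin's
inequality, $d$ independent uniform indices receive distinct rows with
probability at most $\prod_{i<d}(1-i/m)_+\le e^{-d(d-1)/(2m)}\le e^{-2}$.
The indices themselves are distinct with probability at least $1/2$, as
$n\ge d^2$. So the columns indexed by $V$ are dependent with probability
at least $1-2e^{-2}>2/3$.

On this event, choose a unit vector $z$ supported on $V$ with $Sz=0$. The
density of $\langle z,\theta^*\rangle$ is at most $\sqrt{d/(2\pi)}$, so
$\langle z,\theta^*\rangle^2\ge1/(16d)$ with probability at least $3/4$.
By~\eqref{EqNull} and Fubini's theorem, some fixed pair $(V,\theta^*)$
has the stated property.

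\subsection{Proof of Theorem~\ref{ThmROS}(b)}

We apply the coupon collector example from~\cite{Tropp} at every scale.
Let $k$ be a power of two with $2\le k\le d_n$. On the first $k$
coordinates, the rows of $H$ fall into $k$ classes of $n/k$ identical
vectors. Vectors from different classes are orthogonal, and all entries
have the same magnitude. Let $X$ be the number of classes that are not
sampled. After normalization and multiplication by $\diag(\varepsilon)$,
these classes give $X$ orthonormal null vectors of $S$ supported on
$[k]$. The projection $z$ of $e_k$ onto their span satisfies
$z_k=\|z\|_2^2=X/k$. For $\theta^*=\muhat_k^{1/2}e_k$,
inequality~\eqref{EqNull} gives $\|\fhat-f^*\|_n^2\ge\muhat_kX/k$.

For $0\le i<m$, put $a_i=n/(k(n-i))\le4/(3k)$. A given class is missed
with probability $\prod_i(1-a_i)\ge e^{-3m/k}$. Two given classes are
both missed with probability $\prod_i(1-2a_i)_+\le\prod_i(1-a_i)^2$. Thus
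$\E X\ge ke^{-3m/k}$ and $\operatorname{var}(X)\le\E X$.

If $\E X\le8$, then $k\le8e^{3m/k}$. Otherwise, Chebyshev's inequality
gives $\PP[X>\E X/2]>1/2$, and the hypothesis forces
$\nu_k\le2\gamma e^{3m/k}$. In both cases,
$\min\{k,\nu_k\}\le8\gamma e^{3m/k}$. For any $k'\le d_n$ with
$k\le k'<2k$, it follows that
\[
k'\log\min\{k',\nu_{k'}\}\le2k\log\big(16\gamma e^{3m/k}\big)
\le\big(6+2\log(16\gamma)\big)m,
\]
since $k\le m$. The term $k'=1$ in $\Gamma_n$ is zero, so the claim
follows.

\section{Technical proofs}

\subsection{Proof of Corollary~\ref{CorMean}}

Write $d=d_n$, $r=\lfloor p\rfloor+1$ and $\eta=p/r<1$. In this proof,
$C$ depends only on $(p,\gamma)$. For $\beta\in[p,2p]$, let $M_\beta$
have the eigenvectors of $K$, with eigenvalues $(d/j)^\beta$ for $j\le d$
and $\nu_j$ for $j>d$. We claim that one pair of blocks satisfies
\begin{equation}\label{EqStep}
\E\dist_{M_\beta}^2(u)\le C\|u\|_{M_{\beta-\eta}}^2
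\qquad\text{for all }u\in\R^n\text{ and }\beta\in[p+\eta,2p].
\end{equation}
For $\ell\ge0$ with $2^\ell\le d$, let $u_\ell$ be the component of $u$
on the eigenvectors with $2^{-\ell-1}d<j\le2^{-\ell}d$. Apply
Lemma~\ref{LemTwo} to $u_\ell$ with $k=\lfloor2^{-\ell}d\rfloor$, $P=P_k$
and $N=M_\beta$. We have $\op{N'}\le2^{\ell\beta}$. Since $\beta\ge p>1$
and $D_n\le\gamma d$, we also have $\tr N'\le Cd\,2^{\ell(\beta-1)}$. On
the exceptional event, whose probability is at most $c\,4^{-\ell}$, we
use $\dist_{M_\beta}^2(u_\ell)\le2^{(\ell+1)\beta}\|u_\ell\|_2^2$. Thus
\[
\E\dist_{M_\beta}^2(u_\ell)\le C2^{\ell(\beta-1)}\|u_\ell\|_2^2
\le C2^{-\ell(1-\eta)}\|u\|_{M_{\beta-\eta}}^2 .
\]
Moreover $\|(I-P_d)u\|_{M_\beta}\le\|u\|_{M_{\beta-\eta}}$. Summing by
Minkowski's inequality proves~\eqref{EqStep}.

Now use the $r$ pairs in turn. Starting from $u^*$, let the $i$th pair
approximate the current residual optimally in the seminorm of
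$M_{p+i\eta}$. That residual is independent of the $i$th pair,
so~\eqref{EqStep} applies conditionally. After $r$ steps, the full sketch
satisfies $\E\dist_{M_{2p}}^2(u^*)\le C\|u^*\|_{M_p}^2$.
Condition~\eqref{EqPoly} gives $M\preceq2\gamma^2M_{2p}$ and
$M_p\preceq\gamma\Kb$. Hence $\E\cA(S)\le C$, and
Proposition~\ref{PropGeneral} yields the result.

\subsection{Proof of Lemma~\ref{LemDegree}}\label{AppDegree}

We split multiplication operators into parts that raise, preserve and
lower the degree. This device is classical; Heidary~\cite{Heidary} uses
it to analyze sparse embeddings.

\paragraph{The signs:}
Let $f$ be a real polynomial of degree at most $2q$ in $\varepsilon$, and
let $B$ be a matrix with columns $b_h$. We claim that
\begin{equation}\label{EqSigns}
\E\big[f^2\|B\varepsilon\|_2^2\big]
\le\big(2\fro B^2+8q\op B^2\big)\E f^2 .
\end{equation}
Write $f=f_h+\varepsilon_hg_h$, where $f_h$ and $g_h$ do not depend on
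$\varepsilon_h$. Then $fB\varepsilon=X_++X_-$, with
$X_+=\sum_hb_h\varepsilon_hf_h$ and $X_-=\sum_hb_hg_h$. Parseval's
identity gives
$\E\|X_-\|_2^2\le\op B^2\sum_h\E g_h^2\le2q\op B^2\,\E f^2$. For
$h\ne h'$, expanding $f$ in the two signs shows that
$\E[\varepsilon_h\varepsilon_{h'}f_hf_{h'}]=\E[g_hg_{h'}]$. Hence
$\E\|X_+\|_2^2\le\fro B^2\,\E f^2+\E\|X_-\|_2^2$, and~\eqref{EqSigns}
follows.

\paragraph{The sampled rows:}
Let $\Pi$ project onto the sum of the ranges of $P$ and $Q$, and put
$v_l=\sqrt n\,\Pi\diag(H^Te_{\iota_l})\,\varepsilon$. Then
$\Pi Z\Pi=m^{-1}\sum_l(\Pi-v_lv_l^T)$. Let $\E_l$ average over $\iota_l$
alone, so that $\E_l[v_lv_l^T]=\Pi$. Applying~\eqref{EqSigns} to each
coordinate of $G$, conditionally on the indices, gives
\begin{equation}\label{EqLambda}
\E\langle v_l,G\rangle^2\le\Lambda\|G\|_{L^2}^2\quad\text{for }G\in\cF_q,
\qquad\Lambda=\kappa^2(4k+8q)\ge1 .
\end{equation}
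For $G\in\cF_q$, write $G_l=G-\E_lG\in\cF_q$. The Hoeffding decomposition
of $G$ in the indices has no terms of order above $q$, so
$\sum_l\|G_l\|_{L^2}^2\le q\|G\|_{L^2}^2$.

Consider the symmetric form
$\mathcal B_l(G,G')=\E[G^T(\Pi-v_lv_l^T)G']$ on $\cF_q$. We have
\begin{align*}
\mathcal B_l(\E_lG,\E_lG')&=0,\\
|\mathcal B_l(G_l,\E_lG')|
=\big|\E[\langle v_l,G_l\rangle\langle v_l,\E_lG'\rangle]\big|
&\le\sqrt\Lambda\,\|G_l\|_{L^2}\|G'\|_{L^2},\\
|\mathcal B_l(G_l,G'_l)|&\le\Lambda\,\|G_l\|_{L^2}\|G'_l\|_{L^2}.
\end{align*}
The second line uses~\eqref{EqLambda} and $\E_l[v_lv_l^T]=\Pi$. The third
holds because $\mathcal B_l$ is a difference of two positive semidefinite
forms of norm at most $\Lambda$. Summing over $l$ and using the
Cauchy--Schwarz inequality, we find
\[
\big|\E[G^T\Pi Z\Pi G']\big|
\le\big(2\sqrt{\Lambda q/m}+\Lambda q/m\big)\|G\|_{L^2}\|G'\|_{L^2}.
\]
The hypotheses give $\Lambda q/m\le1/100$. For $G'\in\cF_{q-1}$, we may
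take $G=\Pi Z\Pi G'$, and obtain
\begin{equation}\label{EqContract}
\|\Pi Z\Pi G'\|_{L^2}\le e^{-1}\|G'\|_{L^2}.
\end{equation}

\paragraph{Higher moments:}
Let $F'=\Pi ZPF\in\cF_i$, and for $0\le h\le\tau$ let
$T_h=(F')^{\otimes h}\otimes(PF)^{\otimes(\tau-h)}$. For $h<\tau$, the
tensor $T_h$ lies in $\cF_{q-1}$, and $T_{h+1}$ results from applying
$\Pi Z\Pi$ to one of its factors. Using~\eqref{EqContract} on each fiber
gives $\|T_{h+1}\|_{L^2}\le e^{-1}\|T_h\|_{L^2}$. Therefore
$\|F'\|_{L^{2\tau}}^\tau\le e^{-\tau}\|F\|_{L^{2\tau}}^\tau$. Since
$QZPF=QF'$, the lemma follows.

\end{document}
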